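# Sampling Boltzmann Machines up to the Spectral Threshold via Tilted Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann machines are trained and queried with the alternating Gibbs sampler. For a weight matrix $W$ with entries of both signs and arbitrary biases, existing general guarantees either ignore cancellations between weights or require $\|W\|$ to be below about $0.59$. This is well short of the mean-field transition at $1$.

We determine the threshold. With $\tanh$ applied entrywise, the sampler mixes in $O(\log d)$ sweeps on $d$ units when $\|\tanh W\|\le\lambda<1$. Sampling remains polynomial at $\lambda=1$ and is NP-hard for every $\lambda>1$. The $\tanh$ cannot be dropped: $\|W\|\le0.84$ gives rapid mixing, but sampling is already NP-hard for $\|W\|\le0.99$. The proof iterates the *tilted transport* of Bruna and Han, taking a weaker Boltzmann machine as the prior at each step. We control these priors with a new Brascamp–Lieb inequality on the hypercube, which also gives a sampler for general binary energy models under a one-sided eigenvalue condition.

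## 1 Introduction

A restricted Boltzmann machine (RBM) couples a visible and a hidden layer of binary units through a weight matrix $W$. It is a basic energy-based model and the building block of deep Boltzmann machines. Generating data from it and estimating its likelihood gradient both require samples. These are usually produced by resampling each layer in turn given the other, as in contrastive divergence [Hin02]. How large may the weights be before this procedure, or any other, stops being efficient?

Two kinds of general guarantee are available. Conditions of Dobrushin type [Hay06, Tos16] use the absolute values of the weights, and so lose a factor of order $\sqrt d$ on dense matrices with mixed signs. Spectral conditions [BB19, EKZ22, AJK+22] retain cancellations, but constrain the whole width of the spectrum. A bipartite interaction has a symmetric spectrum, so they require $\|W\|<1/2$. The refinement in [AKV24] reaches about $0.59$. The standard obstruction, the Curie–Weiss model, appears only at $\|W\|=1$. To our knowledge, the location of the threshold has remained open.

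We show that the threshold is exactly $1$ when the weights are measured by $\|\tanh W\|$. The following statements allow arbitrary biases.

| Class of RBMs | Conclusion | Result |
|---|---|---|
| $\lVert\tanh W\rVert\le\lambda$, fixed $\lambda<1$ | $O(\log d)$ Gibbs sweeps | Theorem 9 |
| $\lVert\tanh W\rVert\le1$ | polynomial-time sampling | Corollary 13 |
| $\lVert\tanh W\rVert\le\lambda$, fixed $\lambda>1$ | NP-hard | Theorem 3 |
| $\lVert W\rVert\le0.84$ | $O(\log d)$ Gibbs sweeps | Corollary 11 |
| $\lVert W\rVert\le0.99$ | NP-hard | Theorem 3 |

Our starting point is a method for inverse problems. Bruna and Han [BH24] transport a quadratic tilt of an arbitrary prior to a *boosted posterior*. They show that it is strongly log-concave when the spectral width of the tilt, times the *susceptibility* of the prior, is below $1$. For Ising models they choose the uniform prior, which gives $\|W\|<1/2$ here.

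We use the freedom to choose the prior. A Boltzmann machine is a small tilt of a slightly weaker one, so the transport can be repeated until the units are independent. This requires a susceptibility bound for interacting priors, which is our main new ingredient. For every coupling matrix $J$ with $\tanh J\prec I$, and all biases, we prove
$$\mathrm{Cov}(x)\preceq(I-\tanh J)^{-1}.$$

The condition $\tanh J\prec I$ contains both the Dobrushin and the spectral-width conditions. It does not restrict negative eigenvalues, and it extends to energies that are not quadratic.

### 1.1 Related Work

For RBMs, Tosh [Tos16] gave $\ell_1$ mixing conditions, and Long and Servedio [LS10] proved worst-case hardness. Finer results exist for constant weights [KQWW24] and for positive weights with restricted biases [FGY26]. For general Ising models, sampling is hard above spectral width $1$ [Kun24, GKK24]. Our reduction adapts the mean-field gadgets of [GKK24].

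Decomposing a spin system over a log-concave field is due to Bauerschmidt and Bodineau [BB19]. That covariance bounds along a path of measures control entropy is a principle of Chen and Eldan [CE22], and our iteration is a finite-step form of it.

Our covariance bound uses the Bochner method for jump processes of Boudou, Caputo, Dai Pra and Posta [BCDP06]. Spectral versions of that method appear in two 2026 preprints, which we cite from memory. One concerns random regular graphs [GJM+26]. The other reaches $\beta<1/2$ in the Sherrington–Kirkpatrick model through a two-spin estimate [Wan26]. We claim no novelty for that model, or for reducing a Bochner inequality to two spins. Our contribution is that square-root jump rates make the two-spin calculation exact for couplings of any size. The matrix $I-\tanh J$ then appears with no error term.

**Notations.** The functions $\tanh$, $\mathrm{artanh}$ and $|\cdot|$ act entrywise on matrices, and $\|\cdot\|$ is the Euclidean or operator norm. The width of a symmetric matrix is $\omega(K)=\lambda_{\max}(K)-\lambda_{\min}(K)$. Target measures and priors on $\{\pm1\}^d$ have full support, and $\pi_z(x)\propto e^{z\cdot x}\pi(x)$ is a linear tilt. We write $x^{\oplus i}$ for $x$ with coordinate $i$ flipped. The discrete derivative is $\partial_if(x)=\frac12x_i(f(x)-f(x^{\oplus i}))$, which does not depend on $x_i$. On the hypercube, $\nabla f=(\partial_if)_i$.

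## 2 Preliminaries

**Problem Setup.** A Boltzmann machine, or Ising model, is a measure
$$\nu(x)\propto\exp\left(\tfrac12x^\top Jx+b\cdot x\right),\qquad x\in\{\pm1\}^d,$$
where $J$ is symmetric with zero diagonal. Throughout, set
$$T=\tanh J,\qquad\lambda=\lambda_{\max}(T),\qquad B=\max_{i,j}|J_{ij}|.$$
The $2\times2$ principal submatrices show that $\tanh B\le\lambda$.

In an RBM, $x=(v,h)\in\{\pm1\}^n\times\{\pm1\}^m$ and $\frac12x^\top Jx=v^\top Wh$. Thus $d=n+m$ and $\lambda=\|T\|=\|\tanh W\|$. A *sweep* resamples $h$ given $v$, and then $v$ given $h$. For units with values in $\{0,1\}$, replace $W$ by $W/4$.

An *efficient sampler* attains total variation error $\epsilon$ in time polynomial in the input size and $1/\epsilon$. Upper bounds count real arithmetic operations.

**Susceptibility and Log-Concavity.** On the hypercube, the susceptibility of [BH24] is
$$\chi(\pi)=\sup_{z\in\mathbb R^d}\|\mathrm{Cov}(\pi_z)\|.$$
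Write $\mathrm{Ent}_\rho f=\mathbb E_\rho[f\log(f/\mathbb E_\rho f)]$.

**Fact 1 (Bakry–Émery criterion [BÉ85]).** *If a smooth density $\rho$ on $\mathbb R^d$ satisfies $-\nabla^2\log\rho\succeq\alpha I$ with $\alpha>0$, then $\mathrm{Ent}_\rho F\le\frac1{2\alpha}\mathbb E_\rho[\|\nabla F\|^2/F]$ for every smooth bounded $F>0$.*

**Entropy Factorization and Fast Relaxation of Gibbs Samplers.** Resampling a block $S\subseteq[d]$ removes the entropy
$$\mathcal E_S(\rho,f)=\mathrm{Ent}_\rho f-\mathrm{Ent}_\rho\,\mathbb E_\rho[f\mid x_{S^c}]=\inf_\phi\ \mathbb E_\rho\left[f\log\frac f\phi-f+\phi\right],\tag{1}$$
where $\phi$ ranges over positive functions of $x_{S^c}$. Let $C(\nu)$ be the least constant such that
$$\mathrm{Ent}_\rho f\le C(\nu)\sum_{S\in\mathcal S}\mathcal E_S(\rho,f)$$
for every linear tilt $\rho$ of $\nu$, every partition $\mathcal S$ of $[d]$, and every $f>0$; see [CP21]. Product measures have $C=1$, by tensorization of entropy.

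Formula (1) has two consequences. First, $\mathcal E_S(\rho,f)$ is concave in $\rho$. Second, its integrand is nonnegative and $\mathcal E_{[d]}=\mathrm{Ent}$, so comparing densities gives the Holley–Stroock bound
$$\nu\propto e^V\nu'\quad\Longrightarrow\quad C(\nu)\le e^{\max V-\min V}C(\nu').\tag{2}$$

**Lemma 2 (Factorization implies mixing).** *A step of the random-scan single-site Gibbs sampler multiplies relative entropy to $\nu$ by at most $1-1/(dC(\nu))$. For an RBM, the total variation error after $k+1$ sweeps from any state is at most $d\sqrt B\,e^{-k/C(\nu)}$.*

The standard argument is recalled in Appendix A.

## 3 Computational Hardness Above the Threshold

We begin with the negative results, which show how the weights should be measured.

**Theorem 3 (Hardness of sampling RBMs).** *Unless $\mathsf{NP}=\mathsf{RP}$, there is no efficient sampler for either of the following classes:*

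1. *RBMs with $\|\tanh W\|\le\lambda_0$, for any fixed $\lambda_0>1$;*
2. *RBMs with $\|W\|\le0.99$.*

Both classes contain quadratic tilts of a prior made of independent visible–hidden pairs. The tilt is chosen to be slightly too strong for the susceptibility of a pair. For $(v,h)\in\{\pm1\}^2$, let
$$\mu_c(v,h)\propto e^{-\alpha vh+c(v+h)}.$$

**Proposition 4 (Supercritical tilts are hard).** *Fix rationals $\alpha\ge0$ and $\beta>0$ such that $\beta\,\mathrm{Var}_{\mu_c}(v+h)>2$ for some $c$. For every sufficiently small rational $\varepsilon>0$, there is an integer $N$ with the following property. It is NP-hard to approximate within a factor $2$ the partition function of RBMs with rational biases and weights*
$$W=-\alpha I+(\beta I-\varepsilon A)\otimes\tfrac1N\mathbf 1_N\mathbf 1_N^\top,\tag{3}$$
*where $A$ is the adjacency matrix of a graph of maximum degree at most three.*

Both results are proved in Appendix B. The first class uses $\alpha=0$, and the second uses $\alpha=0.99$ and $\beta=1.97$. In the latter case the pair couplings cancel about half of the mean-field eigenvalue of $W$. With suitable biases, however, they suppress fluctuations by less than this cancellation suggests.

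## 4 Entropy Factorization via Tilted Transport

We now use tilted transport to pass a mixing guarantee from a prior to a quadratic tilt of it.

**A Motivating Example.** Let $w=\|W\|$. An RBM is a tilt of width $2w$ of a product prior, whose susceptibility is $1$. One application of the criterion of [BH24] therefore reaches $w<1/2$.

Suppose that the machine with weights $sW$ had susceptibility $1/(1-sw)$, as it would with Gaussian units. Taking it as the prior, we could reach $s'W$ whenever $2w(s'-s)<1-sw$. Each application would nearly halve the distance to $1$, and finitely many would reach any $w<1$. Theorem 3 indicates that this Gaussian formula needs a correction, which Section 5 supplies.

**The Boosted Posterior.** Let $\nu(x)\propto e^{x^\top Kx/2}\pi(x)$ with $K$ symmetric. Since $\|x\|^2=d$, we may replace $K$ by $P=K-\lambda_{\min}(K)I$. Then $P\succeq0$ and $\|P\|=\omega(K)$. Consider the joint law
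$$p(x,u)\propto\pi(x)\exp\left(u^\top P^{1/2}x-\tfrac12\|u\|^2\right),\qquad u\in\mathbb R^d.\tag{4}$$
Its $x$-marginal is $\nu$, and the law of $x$ given $u$ is $\pi_{P^{1/2}u}$. Its $u$-marginal $\nu_*$ satisfies
$$-\nabla^2\log\nu_*(u)=I-P^{1/2}\,\mathrm{Cov}(\pi_{P^{1/2}u})\,P^{1/2}\succeq\big(1-\chi(\pi)\omega(K)\big)I.\tag{5}$$

In the language of [BH24], the tilt matrix is $Q=\omega(K)I-P$. The variable $P^{1/2}u/\omega(K)$ follows the boosted posterior at the blowup time, and drawing $x$ given $u$ is the reverse diffusion of the prior. Inequality (5) is their log-concavity criterion.

**Theorem 5 (Tilted transport preserves factorization).** *If $\chi(\pi)\omega(K)<1$, then*
$$C(\nu)\le\frac{C(\pi)}{1-\chi(\pi)\omega(K)}.$$

The proof, in Appendix C, applies Fact 1 to $\nu_*$. The transport is used only in the analysis, so the sampler needs no denoising oracle.

## 5 Quantitative Conditions for Rapid Mixing

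### 5.1 Susceptibility via a Discrete Bakry–Émery Criterion

Let $\nu\propto e^H$ for any function $H$ on the hypercube. Define
$$T_{ij}(x)=\tanh\big(\partial_i\partial_jH(x)\big).$$
This symmetric matrix has zero diagonal, and equals $\tanh J$ for a Boltzmann machine.

**Theorem 6 (Brascamp–Lieb inequality on the hypercube).** *If $T(x)\prec I$ for every $x$, then every function $f$ satisfies*
$$\mathrm{Var}_\nu f\le\mathbb E_\nu\left[\nabla f^\top(I-T)^{-1}\nabla f\right].$$

The proof, in Appendix D.1, uses the reversible generator
$$\mathcal Lf(x)=\sum_ir_i(x)\big(f(x^{\oplus i})-f(x)\big),\qquad r_i(x)=\sqrt{\nu(x^{\oplus i})/\nu(x)}.\tag{6}$$
With these rates, the local fields cancel from $\nu r_ir_j$ on each two-dimensional face of the hypercube. Only the coupling between the two coordinates remains.

Linear tilts leave $T$ unchanged, so taking $f$ linear gives the bound we need.

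**Corollary 7 (Susceptibility of Boltzmann machines).** *If $\lambda<1$, then $\mathrm{Cov}(\nu_z)\preceq(I-\tanh J)^{-1}$ for every $z$. In particular, $\chi(\nu)\le1/(1-\lambda)$.*

The bound can be tight even for strong couplings. For $J=-\beta(\mathbf 1\mathbf 1^\top-I)$ it reads $\mathrm{Var}(\sum_ix_i)\le d/(1+(d-1)\tanh\beta)$. The right side tends to $1$ as $\beta\to\infty$. This is the limiting variance when the bias balances two adjacent values of the sum.

### 5.2 Iterated Tilted Transport

We weaken the machine along the path $J_s=\mathrm{artanh}(sT)$, for $0\le s\le1$. By Corollary 7, its susceptibility at time $s$ is at most $1/(1-s\lambda)$, as the motivating example required.

**Theorem 8 (Factorization for Boltzmann machines).** *If $0<\lambda<1$, then for all biases*
$$C(\nu)\le(1-\lambda)^{-2L/\lambda},\qquad\text{where }L=\|T\|+\tfrac12\|T\|^2\sinh2B.$$

The state $x_0=\mathrm{sign}(b)$, with ties broken arbitrarily, satisfies
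$$\log(1/\nu(x_0))\le d+d^2B.\tag{7}$$
Hence, when $\lambda$ is bounded away from $1$ and $\|T\|$ is bounded, the single-site Gibbs sampler started there mixes in $O(d\log(d/\epsilon))$ steps. For RBMs we obtain our main result.

**Theorem 9 (Mixing of the alternating Gibbs sampler).** *Consider an RBM with arbitrary biases and $\lambda=\|\tanh W\|\le1$. Put*
$$C_*=\min\left\{\frac1{1-\lambda},\,2d\right\}^{2+\sinh2B}.$$
*After $k+1$ sweeps from any state, the total variation error is at most $d\sqrt B\,e^{-k/C_*}$.*

Since $\tanh B\le\lambda$, this gives $O_\lambda(\log(d/\epsilon))$ sweeps for $\lambda<1$, with no other assumption. At $\lambda=1$ it gives polynomially many sweeps for bounded weights. Both theorems are proved in Appendix D.2.

### 5.3 Comparisons

**Proposition 10 (Relation to earlier conditions).** *Let $J$ be symmetric with zero diagonal.*

1. *We have $\lambda\le\lambda_{\max}(\tanh|J|)\le\max_i\sum_j\tanh|J_{ij}|$.*
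2. *If $0\preceq J+D\preceq wI$ for a diagonal $D$ and $w\le1$, then $\lambda\le w$.*
3. *If $\|J\|\le w\le1$, then $\|T\|\le\min\{2w-\tanh w,\ w+Bw^2/3\}$.*

The proof is in Appendix D.3.

**With Dobrushin's condition.** By item 1, Dobrushin's condition and its spectral form [Hay06] both imply $\lambda<1$. Our criterion removes their absolute values.

**With the spectral-width condition.** Item 2 covers the Ising regime of [BB19, EKZ22, AJK+22, BH24], with any choice of diagonal shift. On bipartite models with small entries, item 3 asymptotically doubles the permitted norm.

## 6 Case Studies

### 6.1 Spectrally Normalized and Random Weights

Since $2(0.84)-\tanh(0.84)<0.995$, Theorem 9 and Proposition 10 give the following.

**Corollary 11 (Conditions on the weight norm).** *The alternating Gibbs sampler mixes in $O(\log(d/\epsilon))$ sweeps if $\|W\|\le0.84$. For $\delta\in(0,1)$, it mixes in $O_\delta(\log(d/\epsilon))$ sweeps if $\|W\|\le1-\delta$ and $B\le\delta$.*

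The instances in the first part of Theorem 3 can have arbitrarily small entries. The threshold for $\|W\|$ itself therefore tends to $1$ as the entries become small.

For example, take independent $\mathcal N(0,\sigma^2)$ weights with $\sigma(\sqrt n+\sqrt m)\le1-2\delta$. With high probability, $\|W\|\le1-\delta$ and $B=o(1)$. The corollary then applies simultaneously to all biases, including those that depend on $W$.

### 6.2 Deep Boltzmann Machines

A machine with $\ell$ layers is an RBM between its odd and even layers. Suppose that each weight matrix satisfies $\|\tanh W_k\|\le\theta$. Splitting a vector $y$ by layers gives
$$y^\top Ty\le2\theta\sum_{k<\ell}\|y_k\|\|y_{k+1}\|\le2\theta\|y\|^2.$$
For fixed $\theta<1/2$, alternating between odd and even layers therefore mixes in $O(\log(d/\epsilon))$ sweeps, with a constant independent of depth.

## 7 General Energies and One-Sided Conditions

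Theorem 8 needs a quadratic energy and a bound on $\|T\|$. Neither is needed if we run the process (6) itself. At each state, wait an exponential time of rate $\sum_ir_i$, then flip coordinate $i$ with probability proportional to $r_i$. This is the continuous-time informed sampler with square-root weights [Zan20, PG19]. Its rates can be exponentially large, so we must also bound the number of flips.

**Theorem 12 (Informed sampling).** *Let $\nu\propto e^H$ satisfy $T(x)\preceq\lambda I$ for all $x$, with $\lambda<1$. Then $-\mathcal L$ has spectral gap at least $2(1-\lambda)$. For any starting state $x_0$, set*
$$\Lambda=\log\frac1{\nu(x_0)},\qquad t=\frac{\Lambda+2\log(1/\epsilon)}{4(1-\lambda)}.$$
*The state at time $t$ is within $\epsilon$ of $\nu$ in total variation, and the expected number of flips is at most $dt+\Lambda/2$.*

For example, an antiferromagnet $J=-\beta A$ on any graph can be sampled efficiently when $|\lambda_{\min}(A)|\tanh\beta\le1-\delta$, whatever the degrees and biases. Earlier results allowing large negative eigenvalues include [KLR22, AKV24]. By Proposition 10, the theorem also covers every energy whose discrete Hessians have norm at most $0.84$. For Glauber dynamics, [AJK+24] treats Hessian norms below a sufficiently small constant.

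A perturbation argument now covers the whole critical class of RBMs, with no bound on $B$.

**Corollary 13 (Exact computational threshold).** *RBMs with $\|\tanh W\|\le1$ and arbitrary biases have an efficient sampler. Unless $\mathsf{NP}=\mathsf{RP}$, the constant $1$ cannot be increased.*

Both results are proved in Appendix E.

## 8 Discussion and Future Work

Applied once to a product prior, tilted transport stops halfway to the threshold for RBMs. Repeating it with interacting priors reaches the threshold, because their susceptibility obeys the Gaussian bound with $J$ replaced by $\tanh J$.

Several questions remain. We have not determined the worst-case threshold for the unmodified norm $\|W\|$, and only place it between $0.84$ and $0.99$. We do not claim that the exponent $2+\sinh2B$ is optimal. Finally, the proof of Theorem 6 relies on binary units, and a sharp version for categorical units would need a further argument.

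## Appendix A. Proof of Lemma 2

Write $C=C(\nu)$, and let $f$ be the current density with respect to $\nu$. The factorization inequality extends to $f\ge0$ by continuity. A single-site step replaces $f$ by $d^{-1}\sum_i\mathbb E[f\mid x_{-i}]$. By convexity, the new entropy is at most
$$\mathrm{Ent}_\nu f-\frac1d\sum_i\mathcal E_{\{i\}}(\nu,f)\le\left(1-\frac1{dC}\right)\mathrm{Ent}_\nu f.$$

For an RBM started at $(v_0,h_0)$, the density after one sweep is $\nu(h\mid v_0)/\nu(h)$. Let $R=\sum_{ij}|W_{ij}|$. Both $\nu(h\mid v_0)$ and $\nu(h)$ are within a factor $e^{2R}$ of the product law defined by the hidden biases. The relative entropy is therefore at most $4R\le d^2B$.

From then on, the density depends only on the layer that is about to be resampled. The other layer contributes zero to the two-block factorization inequality, so each half-sweep multiplies the entropy by at most $1-1/C$. After $k$ more sweeps it is at most $d^2Be^{-2k/C}$. Pinsker's inequality gives the claim. ∎

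## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 4

We use the APX-hardness of Max-Cut at maximum degree three [AK00]. It gives $\eta_0>0$ such that estimating the maximum cut of such a graph on $k$ vertices, to additive error $\eta_0k$, is NP-hard.

**Two coexisting phases.** For $u\in[-1,1]$, define
$$\mathcal I(u)=\min\{\mathrm{KL}(q\|\mu_0):\mathbb E_q[v+h]=2u\}.$$
This function is continuous, and the minimizer is symmetric in $v$ and $h$. For interior $u$, the minimizer is the corresponding $\mu_c$, and Legendre duality gives $\mathcal I''(u)=4/\mathrm{Var}_{\mu_c}(v+h)$.

By hypothesis, $\beta u^2-\mathcal I(u)$ is not concave. It therefore lies strictly below its concave envelope at some interior point. A supporting line of the envelope at that point touches the function on both sides. Hence, for some $\ell\in\mathbb R$,
$$\Phi(u)=\beta u^2-\mathcal I(u)+\ell u$$
has at least two global maximizers. Let $\Phi_*$ be its maximum, and let $u_0\pm r$, with $r>0$, be its largest and smallest maximizers.

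**The partition function.** Let the graph have $k$ vertices and $e$ edges. In (3), each vertex $a$ corresponds to a block of $N$ pairs. Give every unit in that block the bias
$$c_a=\ell/2+\varepsilon u_0\deg(a).$$
Take $\varepsilon\le\beta/3$, so that $G=\beta I-\varepsilon A\succeq0$.

Let $q_a$ be the empirical law of the pairs in block $a$, with means $p_a$ for $v$ and $p'_a$ for $h$. There are at most $(N+1)^4$ such laws. Under $\mu_0^{\otimes N}$, each has probability within a factor $(N+1)^4$ of $e^{-N\mathrm{KL}(q_a\|\mu_0)}$. Consequently,
$$\frac{\log Z}N=k\log(4\cosh\alpha)+\max_{(q_a)}\Big\{p^\top Gp'+\sum_a\big[c_a(p_a+p'_a)-\mathrm{KL}(q_a\|\mu_0)\big]\Big\}+k\,o_N(1).$$
Here the maximum may be taken over all laws on four points. Indeed, each is entrywise within $1/N$ of an empirical law, the divergence is uniformly continuous, and $G$ has bounded absolute row sums. The error is uniform over graphs.

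Put $u=(p+p')/2$. Then $p^\top Gp'\le u^\top Gu$ and $\mathrm{KL}(q_a\|\mu_0)\ge\mathcal I(u_a)$. The symmetric minimizers attain both bounds. The maximum therefore equals $2\varepsilon u_0^2e+\Psi$, where
$$\Psi=\max_{u\in[-1,1]^k}\Big\{\sum_a\Phi(u_a)-\varepsilon(u-u_0\mathbf 1)^\top A(u-u_0\mathbf 1)\Big\}.$$

**Recovering the cut.** Let
$$M=\max_{\sigma\in\{\pm1\}^k}(-\sigma^\top A\sigma)=4\,\mathrm{maxcut}-2e.$$
Taking $u=u_0\mathbf 1+r\sigma$ gives $\Psi\ge k\Phi_*+\varepsilon r^2M$.

For the reverse bound, project each $u_a$ onto $[u_0-r,u_0+r]$, and let $\Delta(u_a)$ be the distance moved. The quadratic form changes by at most $12\sum_a\Delta(u_a)$. It is affine in each coordinate, so its extrema on the projected box occur at corners. Thus
$$\Psi\le\varepsilon r^2M+k\max_{u\in[-1,1]}\{\Phi(u)+12\varepsilon\Delta(u)\}.$$
As $\varepsilon\to0$, every limit point of maximizers of the last expression maximizes $\Phi$, and $\Delta$ vanishes there. The last maximum is therefore $\Phi_*+o(\varepsilon)$.

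We have shown that
$$\frac{\log Z}N=k\big(\log(4\cosh\alpha)+\Phi_*\big)+2\varepsilon(u_0^2-r^2)e+4\varepsilon r^2\,\mathrm{maxcut}+k\big(o(\varepsilon)+o_N(1)\big).$$
Choose $\varepsilon$ small and then $N$ large, so that the error is below $\varepsilon r^2\eta_0k$. The coefficients and the four possible biases are constants. Replacing them by close enough rationals adds an error of at most $\varepsilon r^2\eta_0k$. For all large $k$, a factor-$2$ approximation of $Z$ then determines the maximum cut within $\eta_0k$. ∎

### B.2 Proof of Theorem 3

For the first class, take $\alpha=0$ and a rational $\beta\in(1,\lambda_0)$. Since $\mathrm{Var}_{\mu_0}(v+h)=2$, Proposition 4 applies. For small $\varepsilon$,
$$\|\tanh W\|\le N\tanh(\beta/N)+3N\tanh(\varepsilon/N)\le\beta+3\varepsilon\le\lambda_0.$$

For the second class, take $\alpha=0.99$, $\beta=1.97$ and $e^{2c}=2e^{2\alpha}$. Under $\mu_c$, the values $2,0,-2$ of $v+h$ have probabilities in the ratio $1:1:\kappa$, where $\kappa=e^{-4\alpha}/4\in(0.0047,0.0048)$. Hence
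$$\mathrm{Var}_{\mu_c}(v+h)=\frac{1+5\kappa}{(1+\kappa/2)^2}>1.018>\frac2\beta.$$
The matrix (3) is symmetric. Its eigenvalues are $-0.99$ and numbers within $3\varepsilon$ of $0.98$, so $\|W\|\le0.99$ for small $\varepsilon$.

Both classes are closed under conditioning on a unit, which deletes a row or column of $W$ and changes the biases. An efficient sampler therefore approximates $Z$ by the usual reduction [JVV86]. Fix the units one at a time to their empirically more likely values, and estimate each conditional probability to relative error $1/(10d)$. The product estimates the probability of one configuration, and hence $Z$, within a factor $2$. This gives $\mathsf{NP}\subseteq\mathsf{BPP}$, and so $\mathsf{NP}=\mathsf{RP}$. ∎

## Appendix C. Proof of Theorem 5

Write $\chi=\chi(\pi)$, $\omega=\omega(K)$ and $\rho_u=\pi_{P^{1/2}u}$. Fix $f>0$, and set $F(u)=\mathbb E_{\rho_u}f$ and $\rho'_u=f\rho_u/F(u)$. Let $m_u$ and $m'_u$ be the means of $\rho_u$ and $\rho'_u$.

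Every linear tilt of $\rho_u$ has covariance at most $\chi I$. Taylor's formula for the log-Laplace transform gives
$$\log\mathbb E_{\rho_u}e^{\xi\cdot(x-m_u)}\le\chi\|\xi\|^2/2.$$
By the variational formula for relative entropy,
$$\xi\cdot(m'_u-m_u)\le\mathrm{KL}(\rho'_u\|\rho_u)+\chi\|\xi\|^2/2.$$
Optimizing over $\xi$ yields $\|m'_u-m_u\|^2\le2\chi\,\mathrm{KL}(\rho'_u\|\rho_u)$.

Differentiation gives $\nabla\log F=P^{1/2}(m'_u-m_u)$. Also $\mathrm{Ent}_{\rho_u}f=F(u)\,\mathrm{KL}(\rho'_u\|\rho_u)$. Therefore
$$\|\nabla F(u)\|^2/F(u)\le2\chi\omega\,\mathrm{Ent}_{\rho_u}f.$$
By (5) and Fact 1, with $u\sim\nu_*$,
$$\mathrm{Ent}_{\nu_*}F\le\frac{\chi\omega}{1-\chi\omega}\,\mathbb E\,\mathrm{Ent}_{\rho_u}f.$$
The chain rule for entropy under (4) now gives
$$\mathrm{Ent}_\nu f=\mathrm{Ent}_{\nu_*}F+\mathbb E\,\mathrm{Ent}_{\rho_u}f\le\frac{C(\pi)}{1-\chi\omega}\sum_{S\in\mathcal S}\mathbb E\,\mathcal E_S(\rho_u,f).$$
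Since $\mathbb E\rho_u=\nu$, concavity bounds each summand by $\mathcal E_S(\nu,f)$.

Finally, $\nu_z$ is the same quadratic tilt of $\pi_z$, which has the same $\chi$ and $C$ as $\pi$. The bound therefore holds for every linear tilt of $\nu$. ∎

## Appendix D. Proofs of Section 5

### D.1 Proof of Theorem 6

All expectations are under $\nu$. The rates in (6) are $r_i=e^{-x_i\partial_iH}$. The process is irreducible, and it is reversible because $\nu(x)r_i(x)=\sqrt{\nu(x)\nu(x^{\oplus i})}$.

For a function $\psi$, define $g_i=r_i\,\partial_i\psi$. The definition of $\mathcal L$ and reversibility give
$$\mathcal L\psi=-2\sum_ix_ig_i,\qquad-\mathbb E[f\,\mathcal L\psi]=2\,\mathbb E[g\cdot\nabla f].\tag{8}$$

**Lemma 14 (Signed Bochner inequality).** *For every $H$ and $\psi$,*
$$\tfrac14\,\mathbb E(\mathcal L\psi)^2\ge\mathbb E\left[g^\top(I-T)g\right].$$

*Proof.* By (8), the left side minus the right side equals
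$$\sum_{i\ne j}\mathbb E\big[(x_ix_j+T_{ij})g_ig_j\big].$$
Fix $i\ne j$ and all other coordinates, and write $s=x_ix_j$. On this four-point face,
$$H=H_0+h_1x_i+h_2x_j+\theta s,\qquad\psi=a_0+a_1x_i+a_2x_j+a_3s.$$
Here $T_{ij}=\tanh\theta$ is constant, $r_i=e^{-h_1x_i-\theta s}$ and $r_j=e^{-h_2x_j-\theta s}$. Thus
$$\nu\,r_ir_j=c_0e^{-\theta s}$$
for a constant $c_0>0$. Checking $s=1$ and $s=-1$ shows that
$$(s+\tanh\theta)e^{-\theta s}=s/\cosh\theta.$$
The contribution of this face is therefore
$$\frac{c_0}{\cosh\theta}\sum_{x_i,x_j}x_ix_j(a_1+a_3x_j)(a_2+a_3x_i)=\frac{4c_0a_3^2}{\cosh\theta}\ge0.$$
Summing over faces and pairs proves the lemma. ∎

To prove the theorem, solve $-\mathcal L\psi=f-\mathbb Ef$, which is possible by irreducibility. By (8) and Cauchy–Schwarz,
$$\mathrm{Var}f=2\,\mathbb E[g\cdot\nabla f]\le\Big(4\,\mathbb E[g^\top(I-T)g]\Big)^{1/2}\Big(\mathbb E[\nabla f^\top(I-T)^{-1}\nabla f]\Big)^{1/2}.$$
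Lemma 14 bounds the first factor by $(\mathbb E(\mathcal L\psi)^2)^{1/2}=(\mathrm{Var}f)^{1/2}$. The theorem follows. ∎

### D.2 Proofs of Theorems 8 and 9

The case $J=0$ is immediate, so assume $0<\lambda\le1$. Let $\nu^{(s)}$ have couplings $J_s=\mathrm{artanh}(sT)$ and biases $b$. Then
$$(\dot J_s)_{ij}=T_{ij}+\frac{s^2T_{ij}^3}{1-s^2T_{ij}^2}.$$
Since $|T_{ij}|\le\tanh B$, the second term is at most $\frac12T_{ij}^2\sinh2B$ in absolute value. We have $\sum_jT_{ij}^2\le\|T\|^2$, and the norm of a symmetric matrix is at most its largest absolute row sum. Hence $\|\dot J_s\|\le L$, and $\omega(J_{s'}-J_s)\le2L(s'-s)$ for $s'\ge s$.

Fix $s\le1$ with $s\lambda<1$, and divide $[0,s]$ into $N$ equal steps $s_k=ks/N$. Corollary 7 gives $\chi(\nu^{(s_k)})\le1/(1-s_k\lambda)$. For large $N$, Theorem 5 applies at every step, with prior $\nu^{(s_k)}$ and tilt $J_{s_{k+1}}-J_{s_k}$. As $\nu^{(0)}$ is a product measure,
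$$C(\nu^{(s)})\le\prod_{k=0}^{N-1}\left(1-\frac{2Ls/N}{1-s_k\lambda}\right)^{-1}.$$
Letting $N\to\infty$ gives
$$C(\nu^{(s)})\le\exp\left(\int_0^s\frac{2L\,d\tau}{1-\tau\lambda}\right)=(1-s\lambda)^{-2L/\lambda}.\tag{9}$$
Taking $s=1$ proves Theorem 8.

For an RBM, $\|T\|=\lambda\le1$, so $2L\le2L/\lambda\le p:=2+\sinh2B$. If $\lambda<1$, this gives $C(\nu)\le(1-\lambda)^{-p}$.

For any $\lambda\le1$, take instead $s=1-1/d$. Then (9) gives $C(\nu^{(s)})\le d^p$. The function $\frac12x^\top(J-J_s)x$ has oscillation at most $d\|J-J_s\|\le L$. By (2),
$$C(\nu)\le e^{p/2}d^p\le(2d)^p.$$
Thus $C(\nu)\le C_*$, and Lemma 2 proves Theorem 9. ∎

### D.3 Proof of Proposition 10

Item 1 follows from $y^\top Ty\le|y|^\top|T||y|$ and the row-sum bound.

For the other items, set $R=J-\tanh J$, so that $|R_{ij}|\le|J_{ij}|^3/3$.

For item 2, let $P=J+D$. Since $0\preceq P\preceq I$,
$$\sum_j|R_{ij}|\le\sum_jP_{ij}^2=(P^2)_{ii}\le P_{ii}=D_{ii}.$$
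Thus $P-T=D+R$ is diagonally dominant with nonnegative diagonal. It follows that $T\preceq P\preceq wI$.

For item 3, we have $\sum_jJ_{ij}^2\le w^2$, so the row-sum bound gives $\|R\|\le Bw^2/3$. Next, $\tanh^2(t)/t$ is increasing on $(0,1]$, because $\sinh2t\le4t$ there. Therefore
$$\frac{t-\tanh t}{t^2}=\int_0^1s\,\frac{\tanh^2(st)}{st}\,ds$$
is also increasing on $(0,1]$. Since $|J_{ij}|\le w$, we get $|R_{ij}|\le J_{ij}^2(w-\tanh w)/w^2$, and so $\|R\|\le w-\tanh w$. Both claims follow from $\|T\|\le w+\|R\|$. ∎

## Appendix E. Proofs of Section 7

### E.1 Proof of Theorem 12

Let $\psi$ be a nonconstant eigenfunction with $-\mathcal L\psi=\gamma\psi$, and let $g_i=r_i\partial_i\psi$. We have $\nu(x)r_i(x)^2=\nu(x^{\oplus i})$, and $\partial_i\psi$ does not depend on $x_i$. Hence $\mathbb E\|g\|^2=\mathbb E\|\nabla\psi\|^2>0$. Lemma 14, identity (8) and Cauchy–Schwarz give
$$4(1-\lambda)\mathbb E\|g\|^2\le\mathbb E(\mathcal L\psi)^2=2\gamma\,\mathbb E[g\cdot\nabla\psi]\le2\gamma\,\mathbb E\|g\|^2.$$
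Thus $\gamma\ge2(1-\lambda)$. By contraction in $L^2(\nu)$, the total variation error at time $t$ is at most $e^{-2(1-\lambda)t}\nu(x_0)^{-1/2}=\epsilon$.

Let $X_t$ be the state and $N_t$ the number of flips by time $t$. Since $r\log r\ge r-1$,
$$\mathcal L\log\nu=2\sum_ir_i\log r_i\ge2\sum_ir_i-2d.$$
Also $\mathbb EN_t=\mathbb E\int_0^t\sum_ir_i(X_s)\,ds$. Dynkin's formula therefore yields
$$2\,\mathbb EN_t-2dt\le\mathbb E\log\nu(X_t)-\log\nu(x_0)\le\Lambda.\qquad∎$$

### E.2 Proof of Corollary 13

Set $\eta=\epsilon/(4d^2)$. Call a weight *heavy* if $1-\tanh^2W_{ij}\le\eta^2$. Rows and columns of $\tanh W$ have Euclidean norm at most $1$. Every other weight in the row or column of a heavy weight therefore has magnitude at most $\mathrm{artanh}\,\eta\le2\eta$, and is not heavy. Set those other weights to zero. The heavy pairs are now isolated and can be sampled directly.

On the remaining submatrix, replace each weight by $\mathrm{artanh}((1-\eta^3)\tanh W_{ij})$. None of these weights is heavy, so the derivative of $\mathrm{artanh}$ on the relevant interval is at most $\eta^{-2}$. Each weight thus changes by at most $\eta$.

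Together, the two modifications change the energy by at most $2\eta nm\le\eta d^2/2$. They change the measure by at most $\eta d^2=\epsilon/4$ in total variation.

The remaining machine has $\lambda\le1-\eta^3$ and $B\le\log(2/\eta)$. By (7) and Theorem 12, it can be sampled to error $\epsilon/4$ with an expected number of flips polynomial in $d$ and $1/\epsilon$. Stop the simulation if it exceeds $2/\epsilon$ times that bound. By Markov's inequality this adds error at most $\epsilon/2$, and gives a worst-case polynomial running time.

The second assertion is Theorem 3. ∎
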